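\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\mypar}[1]{{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\PC}{PC}
\DeclareMathOperator{\dis}{dis}

\begin{document}
\title{Nearly Orthonormal Representations on Graphs:\\ From $\log N$ to $\log\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how sparsely one basis can represent all signals that change value across at most $K$ edges of a connected graph with $N$ nodes. Graph wavelets use $O(K\log N)$ coefficients, and on graphs of bounded degree every orthonormal basis needs $\Omega(K\log(N/K))$. We show that this barrier depends on exact orthogonality. For every connected graph and every $\epsilon\in(0,1]$, we construct a basis with condition number at most $1+\epsilon$ that uses $O(\epsilon^{-2}K\tau)$ coefficients, where $\tau\le\log N$ is an isoperimetric parameter. On every graph with a polynomial isoperimetric inequality, $\tau=O(\log\log N)$. We prove matching lower bounds, valid even for redundant frames, on grids, planar meshes, expanders and paths. For exactly orthonormal bases, we obtain $1+K(\log_2N+2\log_2\log_2N+O(1))$ on every connected graph, with the best possible leading constant.
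\end{abstract}

\section{Introduction}
Signal processing on graphs deals with data indexed by the nodes of a network. One of its basic models is the piecewise-constant signal, whose value changes across few edges. Such signals are usually represented by Haar-like wavelets, built from a hierarchy of clusters~\cite{GNC}, from a spanning tree~\cite{SKS}, or from connected local sets~\cite{CVSK,CSK}.

Chen, Varma, Singh and Kova\v{c}evi\'c~\cite[Theorem~9]{CVSK} proved that their wavelet basis $W$ satisfies
\begin{equation}\label{eq:source}
\|W^Tx\|_0\le 1+T\,\|\Delta x\|_0 .
\end{equation}
Here $\|\Delta x\|_0$ counts the edges across which $x$ changes, and $T\ge\log_2N$ is the depth of the decomposition. The term $1$, which accounts for the mean, was added in~\cite{CSK}. They conjectured that even partitions give the best orthonormal basis.

In this paper, we reduce the factor $T$. For orthonormal bases on graphs of bounded degree, it cannot be reduced below the order of $\log N$. Once the transform may distort norms by a fixed factor $1+\epsilon$, however small $\epsilon$ is, the factor can be exponentially smaller.

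\mypar{Contributions} Our main result is Theorem~\ref{thm:main}. Together with the accompanying results, it gives the following.
\begin{itemize}
\item Nearly orthonormal bases. Every connected graph has a basis with condition number at most $1+\epsilon$ for which \eqref{eq:source} holds with $O(\epsilon^{-2}\tau(G))$ in place of $T$. The isoperimetric depth $\tau(G)$ never exceeds $\log_2N$. It is $O(\log\log N)$ whenever the boundary of a set grows at least like a fixed positive power of its size. No bound on the degrees is needed.
\item Lower bounds. We bound the sparsity of all well-conditioned transforms from below. This determines the optimal orders in Table~\ref{tab}. On grids, the optimum for $K\le\sqrt N$ does not depend on $N$.
\item Orthonormal bases. Every connected graph, whether or not it has even connected partitions, has an orthonormal basis for which \eqref{eq:source} holds with $(1+o(1))\log_2N$ in place of $T$. The leading constant is optimal.
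\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Graph & Orthonormal bases & Condition number at most $\kappa$\\
\midrule
Path & $K\log(N/K)$ & $K\log(N/K)$\\
Dyadic grid of dimension at least two & $K\log(N/K)$ & $K\log\log(4+\min\{K,N/K\})$\\
Planar mesh, $N^{\alpha}\le K\le N^{1-\alpha}$ & $K\log N$ & $K\log\log N$\\
Expander & $K\log(N/K)$ & $K$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Order of the optimal sparsity for fixed $\kappa>1$, fixed $\alpha>0$, bounded maximum degree $d$, and $d\le K\le N/2$.}
\end{table}

\mypar{Outline of the paper} Section~\ref{sec:spg} fixes notation and quotes three known tools; Section~\ref{sec:found} formulates the problem; Sections~\ref{sec:on} and~\ref{sec:near} treat orthonormal and nearly orthonormal representations; and Section~\ref{sec:conc} compares the results with earlier work.

\section{Signal Processing on Graphs}\label{sec:spg}
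Throughout, $G=(V,E)$ is a connected undirected graph with $N\ge2$ nodes, and a graph signal is a vector $x\in\R^V$. Edge weights do not affect $\|\Delta x\|_0$, so we omit them. For $S\subseteq V$, let $\one_S$ be its indicator and $\partial S$ the set of edges with exactly one end in $S$. Logarithms are to base two, $\ell=\log N$, and $C$ denotes an absolute constant that may change between statements.

Split a set of nodes recursively into two nonempty parts until only single nodes remain. To a split $X=X_1\cup X_2$ attach the unit vector proportional to $\one_{X_1}/|X_1|-\one_{X_2}/|X_2|$. These \emph{Haar wavelets} and the normalized constant form an orthonormal basis. The coefficient attached to $X$ vanishes when the signal is constant on $X$. We do not require the parts to be connected. The \emph{balanced} Haar basis of an ordered set of $n$ nodes halves each interval as evenly as possible, and has $\lceil\log n\rceil$ levels.

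\begin{fact}[Depth-first order~\cite{PSST}]\label{f:dfs}
In a depth-first order of $V$, a signal $x$ differs on at most $2\|\Delta x\|_0$ pairs of consecutive nodes.
\end{fact}

\begin{fact}[Ramanujan graphs~{\cite[Theorem~1.1]{MSS}}]\label{f:mss}
For all $n\ge1$ and $r\ge3$, some average $M$ of $r$ permutation matrices of size $n\times n$ satisfies $\|M-\one\one^T/n\|_2\le2/\sqrt r$.
\end{fact}

\begin{fact}[Decomposition trees~\cite{R,RS}]\label{f:tree}
There is a rooted tree with leaf set $V$ and the following property. Give each tree edge the cost $|\partial A|$, where $A$ is the set of leaves below it. For every $S\subseteq V$, the labeling $\one_S$ of the leaves extends to a $0/1$ labeling of the tree in which the edges with unequal labels have total cost $O(\ell^3)|\partial S|$.
\end{fact}

The factor in Fact~\ref{f:tree} has recently been reduced to $O(\ell)$~\cite{H}, which we do not need. List $V$ in the left-to-right order of the leaves, and call this the \emph{tree order}. An \emph{arc} is an interval of this order, or the complement of one, with between $1$ and $N/2$ nodes. There are at most $N^2$ arcs. Write the label of each leaf as the label of the root plus the changes along its path, and take complements where necessary. For $N$ above an absolute constant, this gives for every $S$ a number $c$ and a list $\mathcal A$ of arcs such that
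\begin{equation}\label{eq:arcs}
\one_S=c\one+\sum_{A\in\mathcal A}\pm\one_A,
\qquad \sum_{A\in\mathcal A}|\partial A|\le\ell^4|\partial S|.
\end{equation}

\section{Foundations}\label{sec:found}
\subsection{Graph Signal Model}
For an integer $K\ge1$, we work with the class $\PC_G(K)=\{x:\|\Delta x\|_0\le K\}$ of~\cite{CVSK}.

\subsection{Graph Dictionary}
A \emph{transform} is a real matrix $B$ with $N$ columns and rank $N$. Its condition number $\kappa(B)$ is the ratio of its largest to its smallest singular value. If $B$ is square, the columns of $B^{-1}$ form a basis with the same condition number, and $Bx$ is the coefficient vector of $x$. If $B$ has more rows, it is the analysis operator of a frame.

\begin{defn}
The \emph{sparsity} of $B$ and the \emph{optimal sparsity} at condition number $\kappa$ are
\[
s(B,K)=\max_{x\in\PC_G(K)}\|Bx\|_0,\qquad
s_\kappa(G,K)=\min_{B\in\R^{N\times N},\ \kappa(B)\le\kappa}s(B,K).
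\]
\end{defn}

Thus $s_1$ is the optimum over orthonormal bases. Some restriction on $\kappa$ is essential. One signal value together with the differences along a spanning tree gives sparsity $K+1$, but has condition number at least $\sqrt N$.

We say that a row $f$ of a matrix \emph{sees} a set $S$ if $\langle f,\one_S\rangle\ne0$. The next lemma reduces upper and lower bounds to indicators.

\begin{lem}\label{lem:red}
Let $B$ be a transform and $s=s(B,K)$.
\begin{enumerate}
\item[(a)] Let $B'$ be any matrix with $B'\one=0$. Suppose that $\|B'\one_S\|_0\le t|\partial S|$ whenever $|S|\le N/2$ and $|\partial S|\le K$. Then $\|B'x\|_0\le2t\|\Delta x\|_0$ for all $x\in\PC_G(K)$.
\item[(b)] If $\sum_j|\partial S_j|\le K$, then at most $s$ rows of $B$ see at least one of $V,S_1,S_2,\ldots$
\item[(c)] Let $S_1,\ldots,S_n$ each have at most $b\le K$ boundary edges, and let $k=\lfloor K/b\rfloor$. If row $i$ of $B$ sees $w_i$ of these sets, then $\sum_i\min\{w_i,n/k\}\le2sn/k$.
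\end{enumerate}
\end{lem}
\begin{proof}
(a) A signal is a linear combination of the indicators of its level sets. Their boundary sizes are at most $K$ and sum to $2\|\Delta x\|_0$. A set with more than $N/2$ nodes can be replaced by its complement.

(b) A generic linear combination of the indicators belongs to $\PC_G(K)$ and has a nonzero coefficient in every such row.

(c) Apply (b) to $k$ of the sets, drawn independently and uniformly. Row $i$ sees one of them with probability $1-(1-w_i/n)^k\ge\frac12\min\{1,kw_i/n\}$.
\end{proof}

If $G$ has maximum degree $d\le K\le N$, then (b), applied to single nodes, and the injectivity of $B$ give
\begin{equation}\label{eq:dim}
s(B,K)\ge\lfloor K/d\rfloor .
\end{equation}

\section{Orthonormal Representations of Piecewise-constant Graph Signals}\label{sec:on}
We first determine how far \eqref{eq:source} can be improved with exact orthogonality.

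\subsection{Design}
Assume $\ell\ge8$. Root a spanning tree of $G$ and list the nodes in preorder, always visiting a child with the largest subtree last. The descendants of $v$, including $v$, form an interval $I_v$. Any two such intervals are disjoint or nested.

Call $u$ a \emph{head} if it is the root or is not a last child. These are the tops of the heavy paths of~\cite{ST}. If $u$ is the nearest head at or above $v$, then $I_v$ is a final segment of $I_u$. The subtree of a nonroot head has at most half the size of its parent's subtree, so each node lies in at most $\ell$ intervals of nonroot heads.

A \emph{gap} is the place between two consecutive nodes. Give every gap weight $1$. For every head $u$, add $|I_u|/\ell$ to the gap just after $I_u$, if that gap exists. Let $w(X)$ be the total weight of the gaps inside an interval $X$. Only proper descendants of $u$ add weight inside $I_u$, so
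\begin{equation}\label{eq:weight}
w(I_u)\le2|I_u| .
\end{equation}

Starting from $V$, we split each interval $X$ with at least two nodes as follows. Choose a gap $g$ inside $X$ with weight at most $w(X)/2$ strictly on each side of it. Call the interval $I_u$ of a head \emph{small} if $w(I_u)\le w(X)/\ell$. If $g$ is inside no small interval, split at $g$. Otherwise, let $I$ be the largest small interval with $g$ inside. Since $w(I)<w(X)$, one of the gaps bordering $I$ is inside $X$, and we split there. Let $W$ be the resulting Haar basis.

\subsection{Properties}
\begin{thm}({\bf Sharp leading constant})\label{thm:haar}
Every connected graph has an orthonormal Haar basis $W$ such that, for all $x$,
\[
\|W^Tx\|_0\le1+(\log N+2\log\log N+C)\,\|\Delta x\|_0 .
\]
On the star with $N$ nodes, $s_1(G,1)\ge\log(N-1)$.
\end{thm}
\begin{proof}
For $\ell<8$, any Haar basis satisfies the bound with a suitable $C$. Otherwise use the design above, which has two properties. First, each part of $X$ has weight at most $\theta w(X)$, where $\theta=1/2+1/\ell$. Second, the splitting gap is inside no small interval. Indeed, a small interval with a border of $I$ inside it would strictly contain $I$.

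We have $\log(1/\theta)\ge1-3/\ell$ and $w(V)\le2N$, and every interval that is split has weight at least $1$. Hence a nested chain of split intervals has at most $\ell+O(1)$ members.

Fix a nonroot node $v$, and let $a$ and $b$ be the gaps just before and just after $I_v$. The wavelet of $X$ sees $I_v$ only if $a$ or $b$ is inside $X$. If $b$ does not exist, these intervals $X$ form one chain. Otherwise, let $X_0$ be the smallest one with both gaps inside. If $X_0$ is split at $a$ or at $b$, they again form one chain.

In the remaining case, $X_0$ is split inside $I_v\subseteq I_u$, where $u$ is the nearest head at or above $v$. Then $I_u$ is not small, so $w(X_0)<2\ell|I_u|$ by \eqref{eq:weight}. The gap $b$ has weight at least $|I_u|/\ell$. It is therefore inside at most $\log(2\ell^2)/\log(1/\theta)=2\log\ell+O(1)$ intervals below $X_0$.

In all cases, at most $\ell+2\log\ell+O(1)$ wavelets see $I_v$. The upper bound follows from
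\[
x=x_{\rm root}\one+\sum_{v\ne{\rm root}}(x_v-x_{{\rm parent}(v)})\one_{I_v},
\]
where the sum has at most $\|\Delta x\|_0$ nonzero terms.

For the star, let $B$ be orthogonal and $s=s(B,1)$. The vectors $a_v=B(\one_{\{v\}}-\one/N)$, one for each leaf, are $s$-sparse and have pairwise inner products $-1/N$. Any two thus have opposite signs in some coordinate. As in~\cite{KS}, draw a uniformly random sign vector. The events that it matches the signs of $a_v$ on the support of $a_v$ are disjoint, and each has probability at least $2^{-s}$. Hence $N-1\le2^s$.
\end{proof}

The next bound is the benchmark for Section~\ref{sec:near}. It is a version, for several spikes, of the fact that an orthogonal matrix with a full row has $\Omega(N\log N)$ nonzero entries~\cite{CS}.

\begin{lem}({\bf The logarithmic barrier})\label{lem:barrier}
Let $G$ have maximum degree $d\le K\le N/2$, and let $k=\lfloor K/d\rfloor$. If $B^TB=I$, then $s(B,K)\ge k\ln(N/k)$.
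\end{lem}
\begin{proof}
Define $a_v$ as above for all $v\in V$. Let $U(r)$ be the expected size of the union of the supports of the $a_v$ over a uniformly random set of $r$ nodes. Lemma~\ref{lem:red}(b) gives $s(B,K)\ge U(k)$.

For $r\ge2$, the expected number of coordinates used by exactly one of the $r$ vectors is $r(U(r)-U(r-1))$. Deleting those coordinates leaves all pairwise inner products negative. Since $r$ pairwise obtuse vectors span at least $r-1$ dimensions, $U(r)-r(U(r)-U(r-1))\ge r-1$. Equivalently,
\[
\frac{U(r-1)}{r-1}\ge\frac{U(r)}r+\frac1r .
\]
With $U(N)\ge N-1$, this gives $U(k)/k\ge1+\sum_{r=k+1}^{N-1}1/r\ge\ln(N/k)$.
\end{proof}

By Fact~\ref{f:dfs}, the balanced Haar basis of a depth-first order has sparsity at most $1+\sum_{0\le i<\ell}\min\{2^i,2K\}$. For bounded $d$ we therefore have $s_1(G,K)=\Theta(K\log(N/K))$, which is the middle column of Table~\ref{tab}.

\section{Nearly Orthonormal Representations of Piecewise-constant Graph Signals}\label{sec:near}
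We now fix $0<\epsilon\le1$ and put $\eta=\epsilon/5$.

\subsection{Design}
\mypar{Removing the mean} A Haar transform separates $n$ numbers into their mean and $n-1$ details, and each input affects $\log n$ details. Our building block does the same, but each input affects a bounded number of details. An expander can remove the mean approximately, but it returns $n$ details, which is one too many for a basis. We remove the extra dimension by passing it along vectors of geometrically decreasing length, as in Hilbert's hotel, until it is a single coordinate.

\begin{lem}({\bf Sparse removal of the mean})\label{lem:H}
For every power of two $n\ge2$, there is a matrix $H_n\in\R^{(n-1)\times n}$ with at most $104\eta^{-2}$ nonzero entries per column such that $H_n\one=0$ and
\[
(1-\eta)\|x\|_2\le\|H_nx\|_2\le(1+\eta)\|x\|_2\qquad\text{for all }x\perp\one .
\]
\end{lem}
\begin{proof}
Write $n=2^{h+1}$. Let $z_h\in\R^{2^h}$ consist of the sums $(x_{2i-1}+x_{2i})/\sqrt2$. Distribute the $2^h$ differences $(x_{2i-1}-x_{2i})/\sqrt2$ among a scalar $z_*$ and vectors $z_j\in\R^{2^j}$, $0\le j<h$. This change of variables is orthogonal.

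Let $r=\lceil16/\eta^2\rceil$, and let $M_j$ be the $2^j\times2^j$ matrix of Fact~\ref{f:mss}. Let $u_j\in\R^{2^j}$ be the positive constant unit vector, so that $\|M_j-u_ju_j^T\|_2\le\eta/2$. Let $U_j:\R^{2^{j-1}}\to\R^{2^j}$ repeat each entry twice and divide by $\sqrt2$. It is an isometry with $U_ju_{j-1}=u_j$. Define
\[
H_nx=(z_*,y_1,\ldots,y_h),\qquad y_j=z_j+M_j(U_jz_{j-1}-z_j).
\]
There are $n-1$ outputs. If $x$ is constant, then $z_h$ is constant and all other variables vanish, so $H_nx=0$. Each entry of $x$ affects two of the new variables, and each of those affects at most $3r+1$ outputs. A column thus has at most $6r+2\le104\eta^{-2}$ nonzero entries.

Let $H^0$ be the map obtained by replacing each $M_j$ by $u_ju_j^T$. Its $j$th output is the orthogonal sum
\[
(I-u_ju_j^T)z_j+\langle z_{j-1},u_{j-1}\rangle u_j .
\]
Since $z_0$ is a multiple of $u_0$, summing over $j$ gives $\|H^0x\|_2^2=\|x\|_2^2-\langle z_h,u_h\rangle^2$. This equals $\|x\|_2^2$ when $x\perp\one$. Finally,
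\[
\|(H_n-H^0)x\|_2^2\le\frac{\eta^2}4\sum_{j=1}^h\|U_jz_{j-1}-z_j\|_2^2\le\eta^2\|x\|_2^2. \qedhere
\]
\end{proof}

\mypar{General construction} Lemma~\ref{lem:H} lets us merge many sets in one level.

\begin{defn}
A \emph{regular hierarchy} is a sequence of partitions $\Pc_0,\ldots,\Pc_J=\{V\}$ of $V$ with two properties. The members of $\Pc_0$, called \emph{blocks}, have between $L$ and $(1+\eta)L$ nodes, for some $L$. Each member of $\Pc_{j+1}$ is the union of exactly $n_j$ members of $\Pc_j$, its \emph{children}, where $n_j\ge2$ is a power of two.
\end{defn}

Given $x$ and a block $Q$, let $y_Q$ be $\sqrt L$ times the mean of $x$ on $Q$. For $P\in\Pc_{j+1}$, let $y_P=n_j^{-1/2}\sum_Qy_Q$, summed over the children of $P$. The transform $B$ of the hierarchy outputs
\begin{itemize}
\item the $|Q|-1$ balanced Haar wavelet coefficients of each block $Q$, in a fixed order of its nodes;
\item for each $j<J$ and $P\in\Pc_{j+1}$, the vector $H_{n_j}(y_Q)_{Q\text{ child of }P}$, whose entries are the \emph{level-$j$ coefficients};
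\item the number $y_V$.
\end{itemize}
There are $N$ outputs, and all but the last vanish on constants. We measure the cost of level $j$ by the \emph{disagreement}
\[
\dis_j(x)=\sum_{P\in\Pc_{j+1}}\ \min_{c\in\R}\ \#\{Q\text{ child of }P:\ x\text{ is not identically }c\text{ on }Q\}.
\]
It vanishes on constants and satisfies $\dis_j(x\pm x')\le\dis_j(x)+\dis_j(x')$.

\begin{lem}\label{lem:hier}
The transform of a regular hierarchy has $\kappa(B)\le1+\epsilon$, for any number of levels. At most $104\eta^{-2}\dis_j(x)$ level-$j$ coefficients of $x$ are nonzero.
\end{lem}
\begin{proof}
Let $e_P$ be the squared norm of the projection of $(y_Q)_{Q\text{ child of }P}$ onto $\one^\perp$. Then $\sum_{Q\text{ child of }P}y_Q^2=y_P^2+e_P$, and so $\sum_{Q\in\Pc_0}y_Q^2=y_V^2+\sum_Pe_P$. By the condition on block sizes, this quantity plus the energy of the Haar coefficients lies between $\|x\|_2^2/(1+\eta)$ and $\|x\|_2^2$. The outputs of $P$ have energy between $(1-\eta)^2e_P$ and $(1+\eta)^2e_P$. Hence $\kappa(B)\le(1+\eta)^{3/2}/(1-\eta)\le1+5\eta$.

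All children of $P$ on which $x$ is identically $c$ have the same value $y_Q$. Subtracting that value from all inputs does not change the outputs of $P$. The column bound of Lemma~\ref{lem:H} now gives the second claim.
\end{proof}

\mypar{Depth-first blocks} Let $L^*\ge1/\eta$ be an integer. If $N<2L^*$, use the single block $V$, with $J=0$. Otherwise, take the largest $p$ with $N/2^p\ge L^*$, and cut a depth-first order into $2^p$ intervals with $L$ or $L+1$ nodes, where $L=\lfloor N/2^p\rfloor\ge L^*$. In both cases the blocks have at most $2L^*$ nodes. By Fact~\ref{f:dfs}, the signal $\one_S$ is nonconstant on at most $2|\partial S|$ blocks, and
\begin{equation}\label{eq:blocks}
\#\{\text{nonzero Haar coefficients of }\one_S\}\le2\lceil\log(2L^*)\rceil\,|\partial S| .
\end{equation}

\subsection{Properties}
We can merge many sets at a given scale when sets of that size have large boundaries. The following parameter counts the resulting levels.

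\begin{defn}
For integers $1\le m\le N/2$, let
\[
\phi(m)=\min\bigl(\{m\}\cup\{|\partial S|:m\le|S|\le N/2\}\bigr).
\]
The \emph{isoperimetric depth} of $G$ is
\[
\tau(G)=\sum_{i:\ 1\le2^i\le N/2}\tau_i,\qquad
\tau_i=\begin{cases}1/\log\phi(2^i),&\phi(2^i)>\ell^8;\\ 1,&\text{otherwise.}\end{cases}
\]
\end{defn}

The function $\phi$ is nondecreasing, and $1\le\tau(G)\le\log N$.

\begin{thm}({\bf Isoperimetric depth controls sparsity})\label{thm:main}
For every connected graph $G$ and every $0<\epsilon\le1$, there is a matrix $B\in\R^{N\times N}$ with $\kappa(B)\le1+\epsilon$ such that, for all $x$,
\[
\|Bx\|_0\le1+C\epsilon^{-2}\,\tau(G)\,\|\Delta x\|_0 .
\]
\end{thm}
\begin{proof}
Write $\tau=\tau(G)$ and $q=\ell^4$. Theorem~\ref{thm:haar} suffices if $N$ is bounded by an absolute constant. It also suffices if no $\phi(2^i)$ exceeds $q^2$, since then $\tau=\lfloor\ell\rfloor$. So let $N$ be large, and let $m_0$ be the least power of two with $\phi(m_0)>q^2$. Since $\phi(m_0)\le m_0$,
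\begin{equation}\label{eq:m0}
\tau\ge\log m_0>8\log\ell .
\end{equation}
Take depth-first blocks with $L^*=\lceil m_0q/\eta\rceil$. By \eqref{eq:blocks} and \eqref{eq:m0}, the signal $\one_S$ has $O(\tau+\log(1/\eta))|\partial S|$ nonzero Haar coefficients. By Lemmas~\ref{lem:red}(a) and~\ref{lem:hier}, it remains to find a regular hierarchy on these blocks with
\begin{equation}\label{eq:goal}
J\le10\tau\qquad\text{and}\qquad\dis_j(\one_S)\le20|\partial S|\quad\text{for all }j<J\text{ and all }S.
\end{equation}
We may assume that there are at least two blocks, so that $L\ge m_0q$.

\emph{Step 1: ordering the blocks.} Choose a representative $v_Q$ in each block $Q$, independently and uniformly. For an arc $A$, let $Z_A$ be the number of representatives in $A$. Its mean is at most $|A|/L$.

For a signal $g$ and a block $Q$, fix a most frequent value $c_Q(g)$ of $g$ on $Q$. Let $Y_g$ be the number of blocks with $g(v_Q)\ne c_Q(g)$, and let $\mu_g=\mathbb EY_g$.

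A sum $Y$ of independent indicators with mean $\mu$ has $\mathbb E2^Y\le e^\mu$, and hence $\mathbb P(Y\ge2\mu+u)\le2^{-u}$. There are at most $(2N^2)^t$ signed sums of $t$ arc indicators, and $\sum_{t\ge1}(2N^2)^tN^{-4t}+N^2N^{-4}<1$. We can therefore fix the representatives so that
\begin{equation}\label{eq:good}
Z_A\le2|A|/L+4\ell,\qquad Y_g\le2\mu_g+4t\ell
\end{equation}
for every arc $A$, every $t\ge0$, and every signed sum $g$ of $t$ arc indicators. (For $t=0$ we have $Y_g=0$.) Order the blocks by the positions of their representatives in the tree order.

\emph{Step 2: the hierarchy.} Put $L_0=L$. As long as $|\Pc_j|\ge2$, let $n_j$ be the largest power of two not exceeding $\min\{\phi(L_j)/q,|\Pc_j|\}$. Form $\Pc_{j+1}$ by merging consecutive runs of $n_j$ members of $\Pc_j$, and put $L_{j+1}=n_jL_j$. Each $|\Pc_j|$ is a power of two and $L_j|\Pc_j|\le N$. Thus $m_0\le L_j\le N/2$ and $n_j\ge2$ for $j<J$, and the hierarchy is regular.

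Let $\lambda_j=\log\phi(L_j)$, a nondecreasing sequence in $[1,\ell]$. For $j\le J-2$, the inequality $\phi(L_j)>q^2$ gives $n_j\ge\phi(L_j)/(2q)\ge\phi(L_j)^{1/4}$. At most $\log\ell$ of these indices have $\lambda_{j+1}>2\lambda_j$. For each of the others, there are $\log n_j\ge\lambda_j/4$ integers $i$ with $L_j<2^i\le L_{j+1}$, and each has $\tau_i\ge1/(2\lambda_j)$. These terms contribute at least $1/8$ to $\tau$. Hence $J\le1+\log\ell+8\tau\le10\tau$.

\emph{Step 3: discarding the small arcs.} Fix $S$ and put $k=|\partial S|$. Write \eqref{eq:arcs} as $\one_S=c\one+g+g'$. Here $g$ collects the \emph{large} arcs, those with at least $m_0$ nodes, and $g'$ collects the rest. A large arc has $|\partial A|>q^2$, so the number $t$ of large arcs is at most $k/q$. Every arc has $|\partial A|\ge1$, so $\|g'\|_0\le m_0qk\le Lk$.

Call a block \emph{clean} if $\one_S$ is constant on it and $g'$ vanishes on more than half of it. Each condition fails for at most $2k$ blocks. On a clean block $Q$, the value of $\one_S$ is $c+c_Q(g)$, and $g$ differs from $c_Q(g)$ only where $g'\ne0$. Therefore
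\[
\mu_g\le4k+\|g'\|_0/L\le5k,\qquad Y_g\le10k+4t\ell\le14k .
\]
Outside at most $18k$ blocks, then, $\one_S$ is identically $c+g(v_Q)$ on $Q$. Let $\widetilde A$ be the union of the blocks whose representatives lie in $A$. We have shown that $\one_S-c\one-\sum_{A\text{ large}}\pm\one_{\widetilde A}$ is supported on at most $18k$ blocks. Consequently,
\begin{equation}\label{eq:dis}
\dis_j(\one_S)\le18k+\sum_{A\text{ large}}\dis_j(\one_{\widetilde A}).
\end{equation}

\emph{Step 4: the large arcs.} In the order of the blocks, $\widetilde A$ is an interval or the complement of one. Its indicator is therefore nonconstant on at most two members of each partition. If $|A|\ge L_j$, this gives
\[
\dis_j(\one_{\widetilde A})\le2n_j\le2\phi(L_j)/q\le2|\partial A|/q .
\]
If $m_0\le|A|<L_j$, take the value $0$ in every minimum in the definition of $\dis_j$. Each member of $\Pc_j$ consists of $L_j/L$ blocks, so \eqref{eq:good} gives
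\[
\dis_j(\one_{\widetilde A})\le2+Z_AL/L_j\le4+4\ell\le q\le|\partial A|/q .
\]
By \eqref{eq:arcs}, the sum in \eqref{eq:dis} is at most $2k$. This proves \eqref{eq:goal}.
\end{proof}

\begin{cor}\label{cor:loglog}
Fix $c,\gamma\in(0,1]$. Suppose that $N\ge4$ and $|\partial S|\ge c|S|^\gamma$ whenever $|S|\le N/2$. Then one basis with condition number at most $1+\epsilon$ represents every $x$ with at most
\[
1+O_{c,\gamma}(\epsilon^{-2}\log\log N)\,\|\Delta x\|_0
\]
nonzero coefficients.
\end{cor}
\begin{proof}
We have $\phi(2^i)\ge c2^{\gamma i}$. Apart from the first $O_{c,\gamma}(\log\ell)$ indices, this gives $\tau_i\le2/(\gamma i)$. Hence $\tau(G)=O_{c,\gamma}(\log\ell)$.
\end{proof}

A single level already gives a bound in which $N$ does not appear.

\begin{thm}({\bf One-level representation})\label{thm:one}
Let $F\ge1$. Suppose that $|S|\le F|\partial S|$ whenever $|S|\le N/2$ and $|\partial S|\le K$. Then $s_{1+\epsilon}(G,K)\le CK(\epsilon^{-2}+\log F)$.
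\end{thm}
\begin{proof}
Take depth-first blocks with $L^*=\lceil F/\eta\rceil$. If there is more than one, merge them all in one level. For $S$ as in the statement, $\dis_0(\one_S)\le2|\partial S|+|S|/L\le3|\partial S|$. Now apply \eqref{eq:blocks} and Lemmas~\ref{lem:red}(a) and~\ref{lem:hier}.
\end{proof}

We turn to lower bounds. They hold for transforms with any number of rows.

\begin{defn}
An \emph{$(m,b)$-packing} of $G$ is a family of at least $N/(8m)$ disjoint sets, each with at least $m$ nodes and at most $b$ boundary edges.
\end{defn}

\begin{thm}({\bf Separated scales need separate coefficients})\label{thm:lower}
Let $G$ have maximum degree $d\le K$. Suppose that it has $(m_j,b_j)$-packings, $j=1,\ldots,J$, with
\[
m_j\ge1,\qquad 1\le b_j\le K,\qquad m_{j+1}\ge J^2b_{j+1}m_j\ \ (j<J),\qquad 8Jm_J\le N/K .
\]
Then every transform with $\kappa(B)\le\kappa$ has $s(B,K)\ge JK/(64d\kappa^2)$.
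\end{thm}
\begin{proof}
Scale $B$ so that $\|x\|_2\le\|Bx\|_2\le\kappa\|x\|_2$. Each row $f_i$ then has norm at most $\kappa$. Let $w_i=\|f_i\|_0$, and suppose that $s=s(B,K)<JK/(64d\kappa^2)$. Lemma~\ref{lem:red}(c) for single nodes, with $K/(2d)\le k\le K$, gives
\begin{equation}\label{eq:budget}
\sum_i\min\{w_i,N/K\}<\frac{JN}{16\kappa^2}.
\end{equation}

Fix one of the packings, with parameters $(m,b)$ and $n\ge N/(8m)\ge K$ sets $Q$. Put $e_i=\sum_Q\langle f_i,\one_Q\rangle^2/|Q|$. The lower bound on $B$, Bessel's inequality and the Cauchy--Schwarz inequality give, respectively,
\[
\sum_ie_i\ge n,\qquad e_i\le\kappa^2,\qquad e_i\le\kappa^2w_i/m .
\]

Consider first the rows with $w_i>2Jm$. Since $2Jm\le N/K$, there are at most $N/(32\kappa^2m)$ of them by \eqref{eq:budget}. They contribute at most $n/4$ to $\sum_ie_i$.

Next, divide the packing into at most $4nb/K$ groups of at most $\lfloor K/b\rfloor$ sets. By Lemma~\ref{lem:red}(b), at most $4nbs/K\le nbJ/(16\kappa^2)$ rows have $e_i>0$. Each row with $w_i\le2m/(Jb)$ has $e_i\le2\kappa^2/(Jb)$, so these rows contribute at most $n/8$.

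The rows with $w_i$ in the window $(2m/(Jb),\,2Jm]$ therefore contribute at least $n/2$. Their support sizes sum to at least $nm/(2\kappa^2)\ge N/(16\kappa^2)$. By assumption, the $J$ windows are disjoint and lie below $N/K$. Summing over them contradicts \eqref{eq:budget}.
\end{proof}

From here on, let $\rho=4+\min\{K,N/K\}$.

\begin{cor}\label{cor:lower}
Fix $a\ge1$, $\beta\in(0,1]$ and $d$. Suppose that $G$ has maximum degree $d$ and has an $(m,am^{1-\beta})$-packing for every integer $1\le m\le N/2$. For $d\le K\le N/2$, every transform with $\kappa(B)\le\kappa$ has $s(B,K)=\Omega_{a,\beta,d}(\kappa^{-2}K\log\log\rho)$.
\end{cor}
\begin{proof}
For bounded $\rho$, use \eqref{eq:dim}. For large $\rho$, put
\[
u=\lceil2/\beta\rceil,\quad J=\Bigl\lfloor\frac{\log\log\rho}{2\log u}\Bigr\rfloor,\quad m_1=\lceil aJ^2\rceil,\quad m_{j+1}=m_j^u,\quad b_j=am_j^{1-\beta}.
\]
Then $m_{j+1}/b_{j+1}\ge m_j^2/a\ge J^2m_j$. Also $\log m_J\le\sqrt{\log\rho}\,\log m_1=o(\log\rho)$, so $b_j\le K$ and $8Jm_J\le N/K$. Theorem~\ref{thm:lower} applies.
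\end{proof}

\subsection{Case Study: Grids, Meshes, Expanders and Paths}
We now prove the last column of Table~\ref{tab}. Fix $\kappa>1$ and put $\epsilon=\min\{1,\kappa-1\}$. We assume $d\le K\le N/2$, where the maximum degree $d$ is bounded.

\begin{thm}({\bf Optimal sparsity on grids})\label{thm:grid}
Let $G$ be the grid $\{1,\ldots,n\}^\nu$, where $\nu\ge2$ is fixed and $n$ is a power of two. Then $s_\kappa(G,K)=\Theta_{\nu,\kappa}(K\log\log\rho)$.
\end{thm}
\begin{proof}
Given $m$, tile the grid by congruent dyadic boxes with volume in $[m,2m)$ and side lengths within a factor of two of each other. This is an $(m,O_\nu(m^{1-1/\nu}))$-packing, so Corollary~\ref{cor:lower} gives the lower bound.

For the upper bound, we first show that a cube $P$ of side $R$ containing $e$ edges of $\partial S$ satisfies
\begin{equation}\label{eq:cube}
\min\{|P\cap S|,|P\setminus S|\}\le Re/2 .
\end{equation}
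Join each ordered pair of nodes of $P$ by the path that corrects the coordinates one after another. An edge lies on at most $R^{\nu+1}/2$ of these paths. Hence $2|P\cap S||P\setminus S|\le eR^{\nu+1}/2$, which implies \eqref{eq:cube}.

Let $\Pc_j$ consist of the dyadic cubes of side $R_j$, where $R_0=1$, $R_1=2$, and $R_{j+1}=\min\{R_j^2,n\}$ for $j\ge1$. Stop at the first index $j^*$ with $R_{j^*}\ge\min\{K,N/K,n\}$, so that $j^*=O(\log\log\rho)$. If $R_{j^*}<n$, merge all remaining cubes in one last level. This hierarchy is regular, and its blocks are single nodes.

For $j<j^*$, compare $\one_S$ with its majority value in each parent. At most $|\partial S|$ children in total are nonconstant. By \eqref{eq:cube}, at most $R_{j+1}|\partial S|/(2R_j^\nu)\le|\partial S|$ children are constant with the minority value. Thus $\dis_j(\one_S)\le2|\partial S|$.

It remains to treat the last level, if there is one. If $R_{j^*}\ge N/K$, it has at most $K$ coefficients altogether. Otherwise $R_{j^*}\ge K$. The edge-isoperimetric inequality of~\cite{BL} gives $|\partial S|\ge|S|^{1-1/\nu}\ge|S|^{1/2}$ for $|S|\le N/2$. If also $|\partial S|\le K$, then $|S|\le K|\partial S|$, and so $\dis_{j^*}(\one_S)\le|\partial S|+|S|/R_{j^*}^\nu\le2|\partial S|$. Lemmas~\ref{lem:red}(a) and~\ref{lem:hier} complete the proof.
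\end{proof}

The basis in Theorem~\ref{thm:grid} depends on $K$. That of Corollary~\ref{cor:loglog} serves all $K$ at once, and taking $K=\lfloor\sqrt N\rfloor$ shows that its factor $\log\log N$ is optimal.

\mypar{Planar meshes} By a planar mesh we mean a planar graph of bounded degree that satisfies the hypothesis of Corollary~\ref{cor:loglog}. In any planar graph, one can delete $O(N/\sqrt m)$ nodes so that every component has at most $m$ nodes~\cite{LT}. Regard the deleted nodes as components too, and merge components greedily into sets with between $m$ and $2m$ nodes. For $m\le N/2$, this gives at least $N/(4m)$ sets with total boundary $O(dN/\sqrt m)$. The half with the smaller boundaries form an $(m,O(d\sqrt m))$-packing. For fixed $\alpha>0$ and $N^\alpha\le K\le N^{1-\alpha}$, Corollaries~\ref{cor:loglog} and~\ref{cor:lower} thus give $s_\kappa(G,K)=\Theta(K\log\log N)$ on every planar mesh.

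\mypar{Expanders} Suppose that $|\partial S|\ge c|S|$ whenever $|S|\le N/2$, for a fixed $c>0$. Theorem~\ref{thm:one} and \eqref{eq:dim} give $s_\kappa(G,K)=\Theta(K)$.

\mypar{Paths} A path has $\tau(G)=\lfloor\log N\rfloor$, and Theorem~\ref{thm:main} is sharp at this extreme too.

\begin{thm}({\bf The logarithm persists on a path})\label{thm:path}
On the path with $N$ nodes, for $1\le K\le N/4$, every transform with $\kappa(B)\le\kappa$ has $s(B,K)\ge K\lfloor\log(N/(2K))\rfloor/(64\kappa^2)$.
\end{thm}
\begin{proof}
Scale $B$ as in Theorem~\ref{thm:lower} and put $s=s(B,K)$. For a row $f_i$ and $0\le t\le N$, let $g_i(t)=\sum_{v\le t}f_i(v)$, and now let $w_i=\|g_i\|_0$. Lemma~\ref{lem:red}(c) for the $N$ initial segments gives $\sum_i\min\{w_i,N/K\}\le2sN/K$. Every point has a zero of $g_i$ at most $w_i$ steps to its left. Hence $g_i(t)^2\le w_i\kappa^2$ and $\|g_i\|_2\le w_i\kappa$.

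For a power of two $m\le N/(4K)$ and $m\le t\le N-m$, consider the unit vector $h_{t,m}=(\one_{(t-m,t]}-\one_{(t,t+m]})/\sqrt{2m}$. Put $e_{i,m}=\sum_t\langle f_i,h_{t,m}\rangle^2$, so that $\sum_ie_{i,m}\ge N/2$. Each node lies in at most $2m$ of the supports, so $e_{i,m}\le2m\kappa^2$. Moreover,
\[
\langle f_i,h_{t,m}\rangle=\bigl(2g_i(t)-g_i(t-m)-g_i(t+m)\bigr)/\sqrt{2m},
\]
which gives $e_{i,m}\le8\kappa^2w_i^2/m$. Summing the smaller of the two bounds over $m$ yields $\sum_me_{i,m}\le16\kappa^2\min\{w_i,N/K\}$. Summing over $i$, we obtain $(N/2)\lfloor\log(N/(2K))\rfloor\le32\kappa^2sN/K$.
\end{proof}

The remaining range $N/4<K\le N/2$ is covered by \eqref{eq:dim}.

\section{Conclusions}\label{sec:conc}
The earlier sparsity guarantees for stable bases that we know of all carry a logarithmic factor. They compare with ours as follows.
\begin{itemize}
\item Local-set wavelets~\cite{CVSK,CSK} are the closest work. They attain the factor $\lceil\log N\rceil$ when the graph can be split evenly into connected parts at every level. On a star, connected splits force $T=N-1$. Theorem~\ref{thm:haar} gives up connectedness and attains $(1+o(1))\log N$ on all connected graphs.
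\item Spanning tree wavelets~\cite{SKS} have the factor $\lceil\log d\rceil\lceil\log N\rceil$, and the depth-first order of~\cite{PSST} leads to $2\lceil\log N\rceil$. A random spanning tree can reduce the number of cut edges that matter~\cite{SKS}. By Lemma~\ref{lem:barrier}, no choice of tree removes the logarithm when the degree is bounded.
\item Sparse orthogonal matrices with a full row were studied by Cheon and Shader~\cite{CS}. Lemma~\ref{lem:H} shows that their bound of order $N\log N$ drops to order $N$ at any fixed condition number above one.
\end{itemize}

Several ideas in the proofs come from elsewhere. Replacing an average by an expander is standard, and the shift in Lemma~\ref{lem:H} is a finite form of the Eilenberg swindle. The term $2\log\log N$ in Theorem~\ref{thm:haar} parallels the one in heavy-path ancestry labeling~\cite{DKR}. Counting over disjoint windows in Theorem~\ref{thm:lower} follows the pattern of lower bounds for superconcentrators of bounded depth~\cite{DDPW}.

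In summary, all graphs of bounded degree have the same optimal order of sparsity in orthonormal bases. At any fixed condition number above one, the optimum depends on isoperimetry: the cost per cut edge is logarithmic on paths, doubly logarithmic on grids and meshes, and constant on expanders. We have not optimized the absolute constants, and we do not claim that the dependence on $\epsilon$ is optimal or that $\tau(G)$ gives the right order for every individual graph.

\begin{thebibliography}{99}
\bibitem{GNC} M. Gavish, B. Nadler, and R. R. Coifman, ``Multiscale wavelets on trees, graphs and high dimensional data: Theory and applications to semi supervised learning,'' in \emph{Proc. ICML}, 2010.
\bibitem{SKS} J. Sharpnack, A. Krishnamurthy, and A. Singh, ``Detecting activations over graphs using spanning tree wavelet bases,'' in \emph{Proc. AISTATS}, 2013; arXiv:1206.0937.
\bibitem{CVSK} S. Chen, R. Varma, A. Singh, and J. Kova\v{c}evi\'c, ``Signal representations on graphs: Tools and applications,'' arXiv:1512.05406, 2015.
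\bibitem{CSK} S. Chen, A. Singh, and J. Kova\v{c}evi\'c, ``Multiresolution representations for piecewise-smooth signals on graphs,'' arXiv:1803.02944, 2018.
\bibitem{PSST} O. H. Madrid Padilla, J. Sharpnack, J. G. Scott, and R. J. Tibshirani, ``The DFS fused lasso: Linear-time denoising over general graphs,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2018; arXiv:1608.03384.
\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families IV: Bipartite Ramanujan graphs of all sizes,'' \emph{SIAM J. Comput.}, vol. 47, 2018; arXiv:1505.08010.
\bibitem{R} H. R\"acke, ``Minimizing congestion in general networks,'' in \emph{Proc. FOCS}, 2002.
\bibitem{RS} H. R\"acke and C. Shah, ``Improved guarantees for tree cut sparsifiers,'' in \emph{Proc. ESA}, 2014.
\bibitem{H} M. Hajiaghayi, ``One tree for all cuts: Tight bounds and polynomial-time constructions,'' arXiv:2612.47002.
\bibitem{ST} D. D. Sleator and R. E. Tarjan, ``A data structure for dynamic trees,'' \emph{J. Comput. Syst. Sci.}, vol. 26, 1983.
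\bibitem{KS} G. Katona and E. Szemer\'edi, ``On a problem of graph theory,'' \emph{Studia Sci. Math. Hungar.}, vol. 2, 1967.
\bibitem{CS} G.-S. Cheon and B. L. Shader, ``Sparse orthogonal matrices and the Haar wavelet,'' \emph{Discrete Appl. Math.}, vol. 101, 2000.
\bibitem{BL} B. Bollob\'as and I. Leader, ``Edge-isoperimetric inequalities in the grid,'' \emph{Combinatorica}, vol. 11, 1991.
\bibitem{LT} R. J. Lipton and R. E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM J. Comput.}, vol. 9, 1980.
\bibitem{DKR} S. Dahlgaard, M. B. T. Knudsen, and N. Rotbart, ``A simple and optimal ancestry labeling scheme for trees,'' in \emph{Proc. ICALP}, 2015.
\bibitem{DDPW} D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson, ``Superconcentrators, generalizers and generalized connectors with limited depth,'' in \emph{Proc. STOC}, 1983.
\end{thebibliography}
\end{document}
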